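# Sharp Objective Value Bounds for Wildfire Re-use in Incremental Belief Space Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much accuracy is lost when an old belief tree is used in place of a new one? The `wildfire` approximation of Farhi and Indelman makes this substitution whenever the two root beliefs are within a threshold $\epsilon$ in square-root Jeffreys distance. For $\alpha$-Hölder rewards, their bound on the objective error consists of a term of order $\epsilon^\alpha$ and a residual that the threshold does not control. We remove the residual and find the optimal constant. We then show that the exponent itself improves for convex rewards, the standard class in information gathering. The worst-case error is of order $\epsilon^{2\alpha}$ for $\alpha<1/2$, $\epsilon\sqrt{\ln(1/\epsilon)}$ for $\alpha=1/2$, and $\epsilon$ for $\alpha>1/2$, and we give the exact leading constant in each case. For Gaussian root beliefs the error is linear for every $\alpha$. Finally, we prove a linear bound for the log-determinant and distance-to-goal reward of the original experiments, which is not Hölder continuous. The results allow nonlinear motion and measurement models, and none depends on the dimension of the joint state.

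## 1 Introduction

An autonomous system that acts under uncertainty must re-plan as measurements arrive. In belief space planning (BSP), every session evaluates belief-dependent rewards over a tree of possible futures, whose size is exponential in the horizon. Consecutive sessions build similar trees, so much of this effort can be saved.

Incremental BSP, or `iX-BSP` (Farhi and Indelman, 2021), does so by updating the previous tree. Its `wildfire` option skips the update when a stored belief is within distance $\epsilon$ of the current one. To choose $\epsilon$, one needs to know how the objective error depends on it. This paper determines that dependence in the worst case.

### 1.1 Related Work

The closest result is Theorem 3 of Farhi and Indelman (2021), which we recall in Section 2.3. It covers Hölder rewards and involves distances between future beliefs, which `wildfire` does not compute. The reward in their experiments is outside its scope. For that reward they report a roughly linear dependence on the threshold and leave its analysis open. Novitsky et al. (2024) extend re-use to closed-loop tree search through importance sampling.

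For state-dependent rewards, values are Lipschitz in the total variation distance between priors (Kara and Yüksel, 2019). Recent planning guarantees use bounds of this type (Kong and Indelman, 2026; Caduri Kalif and Indelman, 2026). Araya-López et al. (2010) show that convex belief-dependent rewards have convex values, and study the piecewise linear approximation of convex Hölder rewards. Fehr et al. (2018) show that Lipschitz rewards have Lipschitz finite-horizon values.

A Bayes update at most doubles total variation in expectation (McDonald and Yüksel, 2020). With Pinsker's inequality, this already yields an error of order $\epsilon^\alpha$ per step. An argument that uses only the total variation between the roots cannot improve this exponent, even for convex rewards. We use the full distribution of their likelihood ratio. Prior stability has also been studied in experimental design, for Wasserstein utilities and under regularity conditions on the forward model (Helin et al., 2025).

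Several of our tools are borrowed.

- Splitting two distributions into a common part and a remainder is a form of the Alicki–Fannes–Winter method (see Shirokov, 2022).
- Berta et al. (2024) derive entropy continuity bounds by integrating over likelihood-ratio levels.
- Our functional $\Omega$ is a Choquet integral (Denneberg, 1994). Bounding such an integral by a variance is familiar from worst-case risk measures (Li, 2018).
- The Jeffreys divergence is the integral of Fisher information along a segment (Amari, 2016).

### 1.2 Paper Contributions

Our contributions are as follows. (a) Under the hypotheses of the original theorem, we give a bound with no residual and with the optimal constant. (b) For convex rewards, we determine the worst-case error of every individual pair of root beliefs up to a universal factor. (c) We find the exact asymptotic worst-case error for convex $\alpha$-Hölder rewards, which improves on the order $\epsilon^\alpha$ for every $\alpha<1$. (d) We characterize the moduli of continuity for which convex rewards have linear error, both for general and for Gaussian roots. (e) We prove a linear bound for the reward used in the `iX-BSP` experiments, and show that its logarithmic dependence on sensor precision is necessary.

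### 1.3 Paper Outline

Section 2 sets up the problem and Section 3 states the bounds. Section 4 compares them with the original bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Belief Definition

The joint state $X_i$ consists of the poses $x_0,\dots,x_i$ and the map. We write $b[X_{i|k}]$ for a belief over $X_i$ formed at planning time $k$. A session at time $k$ has horizon $L$, and the next one starts at time $k+l$. The two share $N=L-l\ge1$ look-ahead steps. The current and the stored root beliefs are

$$P=b[X_{k+l|k+l}],\qquad Q=b[X_{k+l|k}].$$

Fix an action sequence and a look-ahead step $i$, and let $z=z_{k+l+1:i}$. A root belief $A$ induces a joint law of $(X_i,z)$. We denote expectation under this law by $\mathbb E_A$, the law of $z$ by $p_A$, and the posterior of $X_i$ by $A_z$.

Logarithms are natural. We use

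$$\mathbb D_J(A,B)=\mathbb D_{KL}(A\|B)+\mathbb D_{KL}(B\|A),\qquad \mathbb D_{\sqrt J}=\sqrt{\mathbb D_J/2},$$

$$\mathrm{TV}(A,B)=\tfrac12\|A-B\|_1,\qquad \chi^2(B\|A)=\mathbb E_A(dB/dA-1)^2 .$$

### 2.2 Belief Space Planning under `wildfire`

With the actions suppressed, the objective over the shared steps is

$$J(A)=\sum_{i=k+l+1}^{k+L}V_i(A),\qquad V_i(A)=\mathbb E_A\,r_i(A_z).$$

Under `wildfire`, $J(Q)$ stands in for $J(P)$. Re-weighting the stored rewards by the current measurement likelihood adds the correction

$$\phi=\sum_i\big[\mathbb E_P\,r_i(Q_z)-\mathbb E_Q\,r_i(Q_z)\big].$$

The errors without and with this correction are

$$\mathrm{err}=|J(P)-J(Q)|,\qquad \mathrm{err}_\phi=|J(P)-J(Q)-\phi|=\Big|\sum_i\mathbb E_P\big[r_i(P_z)-r_i(Q_z)\big]\Big| .$$

A *modulus* is a continuous, concave, nondecreasing function $m$ on $[0,1]$ with $m(0)=0$. A reward has modulus $m$ if $|r(b)-r(b')|\le m(\mathrm{TV}(b,b'))$ for all beliefs $b,b'$. It is *$\alpha$-Hölder with constant $\lambda$*, for $\alpha\in(0,1]$, if it has modulus $m(s)=\lambda(2s)^\alpha$.

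### 2.3 Problem Statement

We make two assumptions throughout.

**Assumption 1.** The state and measurement spaces are standard Borel, the rewards are measurable, and both trees use exact Bayes updates with the same models.

**Assumption 2.** The roots satisfy $\mathbb D_{\sqrt J}(P,Q)\le\epsilon$, where $0<\epsilon<\infty$.

The roots are therefore mutually absolutely continuous. Put $v=dQ/dP$ and $\delta=\mathrm{TV}(P,Q)$. The definition of $\mathbb D_J$ and Pinsker's inequality $\mathbb D_{KL}\ge 2\,\mathrm{TV}^2$ give

$$\mathbb E_P[(v-1)\ln v]\le2\epsilon^2,\qquad \delta\le\epsilon/\sqrt2. \tag{1}$$

A reward with modulus $m$ has oscillation at most $m(1)$. Since $\mathrm{TV}(p_P,p_Q)\le\delta$,

$$|\mathrm{err}-\mathrm{err}_\phi|\le|\phi|\le N\,m(1)\,\delta. \tag{2}$$

For $\alpha$-Hölder rewards and $\epsilon=\mathbb D_{\sqrt J}(P,Q)$, Theorem 3 of Farhi and Indelman (2021) states that

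$$\mathrm{err}_\phi\le\lambda(4\ln2)^{\alpha/2}\Big[N\epsilon^\alpha+\sum_{i=k+l+1}^{k+L}\Big(\sum_{j=k+l+1}^{i}\mathbb E_P\Delta_j\Big)^{\alpha/2}\Big]. \tag{3}$$

Here $\Delta_j$ is the increment of $\mathbb D^2_{\sqrt J}(P_z,Q_z)$ at step $j$.

We seek the best replacement for the right side of (3). For a given modulus, let $\psi^{\rm all}(\epsilon)$ be the supremum of $\mathrm{err}_\phi/N$ over all problems that satisfy the assumptions and whose rewards have that modulus. Let $\psi^{\rm cvx}(\epsilon)$ be the supremum restricted to convex rewards. Let $\psi^{\rm G}(\epsilon)$ be the supremum restricted to convex rewards and Gaussian roots. We write $f\sim g$ when $f/g\to1$ as $\epsilon\to0$.

## 3 Approach

### 3.1 Approach Overview

Consider the convex reward $r(b)=-b(E)^\alpha$ for an event $E$. It is steep only where $b(E)$ is small. A threshold $\epsilon$ allows a probability near $1/2$ to move by about $\epsilon$, but it allows a probability of order $\epsilon^2$ to move only by about $\epsilon^2$. Thus the Hölder condition and Pinsker's inequality are tight at different beliefs.

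We show that convexity always forces this separation. Section 3.2 first settles the case without convexity. Section 3.3 quantifies the separation for a given pair of roots, and Sections 3.4 and 3.5 optimize over the pair. Section 3.6 treats the unbounded reward of the `iX-BSP` experiments.

### 3.2 General Hölder Rewards

**Theorem 1 (No residual).** *If the rewards are $\alpha$-Hölder with constant $\lambda$, then*

$$\mathrm{err}_\phi\le N\lambda(\sqrt2\,\epsilon)^\alpha .$$

*Moreover, $\psi^{\rm all}(\epsilon)\sim\lambda(\sqrt2\,\epsilon)^\alpha$. The exponent $\alpha$ remains optimal for Gaussian roots.*

*Proof.* See Appendix A. ∎

### 3.3 Convex Rewards and a Given Pair of Roots

Define

$$F(t)=P(v\le t),\qquad \Omega(P,Q)=\int_0^1 m(F(t))\,dt,\qquad \bar\Omega=\max\{\Omega(P,Q),\Omega(Q,P)\}.$$

We have $\int_0^1F=\mathbb E_P(1-v)_+=\delta$ and $m(s)\ge s\,m(1)$. Hence $m(1)\delta\le\Omega(P,Q)$.

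**Lemma 1 (Exact reward difference).** *Among convex functions $r$ with modulus $m$, the maximum of $r(Q)-r(P)$ is exactly $\Omega(P,Q)$.*

**Lemma 2 (From rewards to values).** *If $r_i$ is convex with modulus $m$, then $V_i$ is convex with modulus $m(s)+m(1)s$.*

**Theorem 2 (Error for given roots).** *If the rewards are convex with modulus $m$, then*

$$\mathrm{err}\le N\big(\bar\Omega+m(1)\delta\big)\le2N\bar\Omega,\qquad \mathrm{err}_\phi\le N\big(\bar\Omega+2m(1)\delta\big)\le3N\bar\Omega .$$

*For every $P,Q,m$ and $N$, there is a problem with these roots, and with convex rewards of modulus $m$, in which $\mathrm{err}=\mathrm{err}_\phi=N\bar\Omega$.*

*Proof.* See Appendix B for all three statements. ∎

The bound involves no future belief. It is also the same for every action sequence, so a sequence that maximizes $J(Q)$ is within $4N\bar\Omega$ of maximizing $J(P)$. Concave rewards are covered by a change of sign. For a sum of a convex and a concave reward, the two bounds add.

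### 3.4 Objective Value Bounds in Terms of the Threshold

Let $h(t)=t^{-1}-1-\ln t$. For $\alpha<1/2$, define the finite constant

$$c_\alpha=\Big(\int_0^1h(t)^{-\alpha/(1-\alpha)}\,dt\Big)^{1-\alpha}.$$

For $0<\epsilon\le1$, put

$$B_\alpha(\epsilon)=\begin{cases}c_\alpha\,(2\epsilon)^{2\alpha}, & 0<\alpha<\tfrac12,\\[3pt] \sqrt2\,\epsilon\,\big(1+\sqrt{\ln(1/\epsilon)}\big), & \alpha=\tfrac12,\\[3pt] \dfrac{\sqrt2\,\alpha^\alpha}{\sqrt{2\alpha-1}}\;\epsilon, & \tfrac12<\alpha\le1.\end{cases}$$

The following is our main result.

**Theorem 3 (Sharp error for convex rewards).**

*(a) If the rewards are convex and $\alpha$-Hölder with constant $\lambda$, and $\epsilon\le1$, then*

$$\max\{\mathrm{err},\mathrm{err}_\phi\}\le N\lambda\big(B_\alpha(\epsilon)+2^{\alpha+1/2}\epsilon\big).$$

*For every $\alpha\in(0,1]$,*

$$\psi^{\rm cvx}(\epsilon)\sim\lambda B_\alpha(\epsilon).$$

*(b) For an arbitrary modulus $m$,*

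$$\lim_{\epsilon\to0}\frac{\psi^{\rm cvx}(\epsilon)}{\epsilon}=\sqrt2\,\sigma_m,\qquad \sigma_m^2=\sup_{0<\theta\le1}\Big\{\int_0^\theta m'(s)^2\,ds-m(\theta)^2\Big\}\in[0,\infty].$$

*In particular, $\psi^{\rm cvx}(\epsilon)=O(\epsilon)$ if and only if $m'\in L^2(0,1)$.*

*Proof.* See Appendix C. ∎

For example, let the pose lie in a workspace of diameter $R$, and let the reward be minus the root-mean-square localization error. This reward is convex with modulus $R\sqrt s$. The leading term of (3) is of order $\sqrt\epsilon$, whereas Theorem 3 gives $\epsilon\sqrt{\ln(1/\epsilon)}$.

### 3.5 Gaussian Root Beliefs

We now require the two roots to be Gaussian. The models remain arbitrary, so future beliefs need not be Gaussian.

**Lemma 3 (Gaussian likelihood ratio).** *Let $P,Q$ be Gaussian and $\epsilon\le1/3$. For $0\le s\le1/(6\epsilon)$,*

$$\mathbb E_P\,v^{-s}\le\exp\big((2s+8s^2)\epsilon^2\big)\le e^{1/3}.$$

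**Theorem 4 (Linear error for Gaussian roots).** *Let $\mathcal I_m=\int_0^1m(s)\,ds/s$. If the roots are Gaussian and the rewards are convex with modulus $m$, then for every $\epsilon$,*

$$\max\{\mathrm{err},\mathrm{err}_\phi\}\le10\,N\,\mathcal I_m\,\epsilon .$$

*Conversely, $\liminf_{\epsilon\to0}\psi^{\rm G}(\epsilon)/\epsilon\ge\mathcal I_m/2$. Hence $\psi^{\rm G}(\epsilon)=O(\epsilon)$ if and only if the Dini condition $\mathcal I_m<\infty$ holds.*

*Proof.* See Appendix D for both statements. ∎

For $\alpha$-Hölder rewards $\mathcal I_m=2^\alpha\lambda/\alpha$. The Hölder exponent then affects only the constant.

### 3.6 The Information and Distance-to-Goal Reward

The experiments of Farhi and Indelman (2021) use

$$r_i=\frac\beta2\ln\big[(2\pi e)^n\det\Lambda_i\big]+(1-\beta)(D2G_{i-1}-D2G_i),\qquad\beta\in[0,1]. \tag{4}$$

We take $\Lambda_i$ to be the inverse of the posterior covariance of the pose $x_i\in\mathbb R^n$. We take $D2G_i=g(\hat x_i)$, where $\hat x_i$ is the posterior mean and $g$ is 1-Lipschitz, for instance the distance to the goal. This reward is unbounded, so it has no modulus.

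**Theorem 5 (Linear error for the experimental reward).** *Let the roots be Gaussian and the reward be (4). Suppose there are points $c_i$ and constants $\rho>0$, $\kappa\ge1$ such that, in the tree grown from each root $A\in\{P,Q\}$,*

$$\mathbb E_A\|x_i-c_i\|^4\le\rho^4\quad(k+l\le i\le k+L),\qquad \mathbb E_A\operatorname{tr}\Lambda_i\le\kappa/\rho^2\quad(k+l<i\le k+L).$$

*Then, for every $\epsilon$,*

$$\mathrm{err}\le\Big[\beta Nn\,(13+9\ln\kappa)+2\sqrt2\,(1-\beta)\rho\Big]\,\epsilon .$$

*Proof.* See Appendix E. ∎

The constant $\kappa$ compares the spread of the pose with the precision of its estimate. The models need not be continuous, so limited fields of view and changing data association are allowed.

## 4 Results

### 4.1 Comparison with the Original Bound

Table 1 lists the order of the error per look-ahead step as $\epsilon\to0$. Every order in the last column is attained.

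| Reward | Roots | Bound (3) | This paper |
|---|---|---|---|
| $\alpha$-Hölder | any | $\epsilon^\alpha$ + residual | $\epsilon^\alpha$ |
| convex, $\alpha<1/2$ | any | $\epsilon^\alpha$ + residual | $\epsilon^{2\alpha}$ |
| convex, $\alpha=1/2$ | any | $\sqrt\epsilon$ + residual | $\epsilon\sqrt{\ln(1/\epsilon)}$ |
| convex, $\alpha>1/2$ | any | $\epsilon^\alpha$ + residual | $\epsilon$ |
| convex, any $\alpha$ | Gaussian | $\epsilon^\alpha$ + residual | $\epsilon/\alpha$ |
| reward (4), fixed $n,\rho,\kappa$ | Gaussian | not applicable | $\epsilon$ |

*Table 1: Worst-case objective error under `wildfire`.*

Since $2<4\ln2$, the bound of Theorem 1 is smaller than the first term of (3) alone.

The residual in (3) can diverge as the threshold vanishes. Take a static state with three values and a sensor that reports whether the first value holds. Let

$$P=\big(1-\eta,\ \eta(1-\zeta),\ \eta\zeta\big),\qquad Q=\big(1-\eta^3,\ \eta^3/2,\ \eta^3/2\big),\qquad\zeta=e^{-1/\eta^2}.$$

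As $\eta\to0$, we have $\mathbb D_J(P,Q)=O(\eta\ln(1/\eta))\to0$. With probability $\eta$ under $P$, the two posteriors are $(0,1-\zeta,\zeta)$ and $(0,\frac12,\frac12)$. Their squared distance $\mathbb D_{\sqrt J}^2$ is at least $1/(4\eta^2)-\frac12\ln2$. Therefore $\mathbb E_P\Delta_{k+l+1}\ge1/(4\eta)-o(1)\to\infty$.

### 4.2 Sensitivity to Sensor Precision

The factor $Nn\ln\kappa$ in Theorem 5 is necessary for large $\kappa$. Take $\beta=1$, and let all poses be independent $\mathcal N(0,I_n)$ vectors. Let the map be an independent scalar $y$, distributed as $\mathcal N(\sqrt2\epsilon,1)$ under $P$ and as $\mathcal N(0,1)$ under $Q$. Then $\mathbb D_{\sqrt J}(P,Q)=\epsilon$.

Fix $S>1$. If $y>0$, the sensor returns the pose plus $\mathcal N(0,I_n/(S-1))$ noise, and $\Lambda_i=SI_n$. Otherwise it returns a null symbol, and $\Lambda_i=I_n$. The hypotheses of Theorem 5 hold with $\rho^2=2n$ and $\kappa=2n^2S$. For $\epsilon\le1$ we have $P(y>0)-\frac12\ge0.4\,\epsilon$, so

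$$\mathrm{err}=\frac{Nn}2\Big(P(y>0)-\frac12\Big)\ln S\ \ge\ \frac15\,Nn\,\epsilon\,\ln\frac{\kappa}{2n^2}.$$

## 5 Conclusions

For Hölder rewards, the distance between the roots suffices to control the `wildfire` error. Convexity raises the exponent from $\alpha$ to $\min\{2\alpha,1\}$, with a logarithmic correction at $\alpha=1/2$. Gaussian roots raise it to one, and they also give a linear bound for the log-determinant reward.

As in (3), our bounds concern a single substitution, with exact expectations and exact posteriors. They do not include the sampling and linearization errors of an implementation. The numerical constants in Theorems 4 and 5 are not optimized.

## References

S. Amari (2016). *Information Geometry and Its Applications*. Springer.

M. Araya-López, O. Buffet, V. Thomas and F. Charpillet (2010). A POMDP extension with belief-dependent rewards. *NIPS*.

M. Berta, L. Lami and M. Tomamichel (2024). Continuity of entropies via integral representations. arXiv:2408.15226.

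E. Caduri Kalif and V. Indelman (2026). Online planning for continuous robust POMDPs with formal guarantees. arXiv:2612.05173.

D. Denneberg (1994). *Non-Additive Measure and Integral*. Kluwer.

E. I. Farhi and V. Indelman (2021). iX-BSP: Incremental belief space planning. arXiv:2102.09539.

M. Fehr, O. Buffet, V. Thomas and J. Dibangoye (2018). ρ-POMDPs have Lipschitz-continuous ε-optimal value functions. *NeurIPS*.

T. Helin, Y. Marzouk and J. R. Rojo-Garcia (2025). Bayesian optimal experimental design with Wasserstein information criteria. arXiv:2504.10092.

A. D. Kara and S. Yüksel (2019). Robustness to incorrect priors in partially observed stochastic control. *SIAM J. Control Optim.* 57.

D. Kong and V. Indelman (2026). Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703.

J. Y.-M. Li (2018). Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. *Operations Research* 66.

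C. McDonald and S. Yüksel (2020). Exponential filter stability via Dobrushin's coefficient. *Electron. Commun. Probab.* 25, no. 53.

M. Novitsky, M. Barenboim and V. Indelman (2024). Previous knowledge utilization in online anytime belief space planning. arXiv:2412.13128.

M. E. Shirokov (2022). Close-to-optimal continuity bound for the von Neumann entropy and other quasi-classical applications of the Alicki–Fannes–Winter technique. arXiv:2207.08791.

## Appendix A: Proof of Theorem 1

Fix a step $i$. Both trees use the same models and $X_i$ contains $X_{k+l}$, so $v$ is also the likelihood ratio of the two joint laws of $(X_i,z)$. Put

$$\tau=\mathbb E_P[v\mid z]=dp_Q/dp_P,\qquad D=\mathbb D_J(P,Q),\qquad D_Z=\mathbb E_P[(\tau-1)\ln\tau].$$

The chain rule for relative entropy, applied in both directions, gives

$$D=D_Z+\mathbb E_P\big[\mathbb D_{KL}(P_z\|Q_z)+\tau\,\mathbb D_{KL}(Q_z\|P_z)\big]. \tag{5}$$

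Let $d_z=\|P_z-Q_z\|_1$. By Pinsker's inequality, $\mathbb E_P[(1+\tau)d_z^2/2]\le D-D_Z$.

The logarithmic mean is at most the arithmetic mean, so $(\tau-1)\ln\tau\ge2(\tau-1)^2/(1+\tau)$. We also have $\mathbb E_P\tau=1$ and

$$\frac2{1+\tau}=1-\frac{\tau-1}2+\frac{(\tau-1)^2}{2(1+\tau)} .$$

Hence $\mathbb E_P[2/(1+\tau)]\le1+D_Z/4$. If $D\le4$, Cauchy–Schwarz gives

$$(\mathbb E_Pd_z)^2\le(D-D_Z)\Big(1+\frac{D_Z}4\Big)=D-D_Z\Big(1-\frac{D-D_Z}4\Big)\le D .$$

If $D>4$, then $(\mathbb E_Pd_z)^2\le D$ because $d_z\le2$. In both cases $\mathbb E_Pd_z\le\sqrt2\epsilon$. By Jensen's inequality, $\mathbb E_P|r_i(P_z)-r_i(Q_z)|\le\lambda(\sqrt2\epsilon)^\alpha$. Summing over $i$ proves the upper bound.

For lower bounds we use the *blind problem* of a function $r$ of the root belief. Its measurement is constant, and every $r_i$ applies $r$ to the marginal of $X_{k+l}$. Marginalization is affine and does not increase total variation, so $r_i$ inherits the modulus of $r$, and its convexity when $r$ is convex. In this problem $\phi=0$ and

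$$\mathrm{err}=\mathrm{err}_\phi=N\,|r(P)-r(Q)|. \tag{6}$$

Take $r(b)=\lambda\|b-Q\|_1^\alpha$, which is $\alpha$-Hölder with constant $\lambda$. Let $P=(\frac{1+s}2,\frac{1-s}2)$ and $Q=(\frac{1-s}2,\frac{1+s}2)$. Then $\|P-Q\|_1=2s$ and $\mathbb D_{\sqrt J}^2=s\ln\frac{1+s}{1-s}$. Setting the latter equal to $\epsilon^2$ gives $2s\sim\sqrt2\epsilon$, which proves the asymptotic claim.

For $P=\mathcal N(\sqrt2\epsilon,1)$ and $Q=\mathcal N(0,1)$, the distance $\|P-Q\|_1$ is of order $\epsilon$. The same reward then has error of order $N\lambda\epsilon^\alpha$. ∎

## Appendix B: Proofs of Lemmas 1 and 2 and Theorem 2

**Proof of Lemma 1.** We may assume $\delta>0$. For $t\in[0,1]$, define the probability measure

$$b_t=\mathbf 1_{\{v>t\}}P+F(t)\,\frac{(Q-P)_+}{\delta}.$$

It satisfies $\mathrm{TV}(b_t,P)\le F(t)$, and

$$\int_0^1b_t\,dt=\min\{v,1\}P+(Q-P)_+=Q .$$

Since $\mathrm{TV}(b_t,b_{t'})\le|F(t)-F(t')|$ and $F$ is monotone, the Riemann sums of this integral converge in total variation. Convexity and continuity of $r$ therefore give

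$$r(Q)\le\int_0^1r(b_t)\,dt\le r(P)+\int_0^1m(F(t))\,dt .$$

To attain this bound, let $\xi=F(v-)+U\,(F(v)-F(v-))$, where $U$ is an independent uniform variable. This is the randomized probability integral transform. Under $P$, the variable $\xi$ is uniform on $(0,1)$, and for each $t$ the events $\{v\le t\}$ and $\{\xi\le F(t)\}$ agree almost surely. Thus

$$\mathbb E_P\big[m'(\xi)(1-v)_+\big]=\int_0^1\mathbb E_P\big[m'(\xi)\mathbf 1_{\{v\le t\}}\big]\,dt=\Omega(P,Q). \tag{7}$$

Define

$$r^*(b)=\mathbb E_P\big[m'(\xi)\,(1-db/dP)_+\big],$$

where $db/dP$ is the density of the absolutely continuous part of $b$. This function is convex, with $r^*(P)=0$ and $r^*(Q)=\Omega(P,Q)$.

It remains to check its modulus. Given $b,b'$, let $G=\min\{1,(db'/dP-db/dP)_+\}$. Then $0\le G\le1$ and $\mathbb E_PG\le\mathrm{TV}(b,b')$. Because $m'$ is nonincreasing,

$$r^*(b)-r^*(b')\le\mathbb E_P[m'(\xi)G]\le\int_0^{\mathbb E_PG}m'(s)\,ds\le m(\mathrm{TV}(b,b')).\qquad∎$$

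**Proof of Lemma 2.** After adding a constant, we may assume $-m(1)\le r_i\le0$. Let $b=(1-s)A+sB$. By Bayes' rule, $b_z=(1-s_z)A_z+s_zB_z$, where

$$(1-s_z)\,dp_b=(1-s)\,dp_A,\qquad s_z\,dp_b=s\,dp_B .$$

Integrating the convexity inequality for $r_i$ against $p_b$ shows that $V_i$ is convex. In particular, $V_i(b)\le(1-s)V_i(A)$.

In the other direction, $\mathrm{TV}(b_z,A_z)\le s_z$, so

$$r_i(b_z)=(1-s_z)r_i(b_z)+s_zr_i(b_z)\ge(1-s_z)r_i(A_z)-m(s_z)-m(1)s_z .$$

We integrate, using $\mathbb E_bs_z=s$ and the concavity of $m$, and obtain

$$-m(s)-m(1)s\le V_i(b)-(1-s)V_i(A)\le0 .$$

Two beliefs at total variation distance $s$ have decompositions of this form with the same $A$. Their values therefore differ by at most $m(s)+m(1)s$. ∎

**Proof of Theorem 2.** Apply Lemma 1 to $V_i$, with the modulus from Lemma 2, in both orders of $P$ and $Q$. Since $\int_0^1F=\delta$, this gives $|V_i(P)-V_i(Q)|\le\bar\Omega+m(1)\delta$. Sum over $i$ and use (2). For the last claim, apply (6) to the maximizer $r^*$ for the order of $P,Q$ that attains $\bar\Omega$. ∎

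## Appendix C: Proof of Theorem 3

We first convert local $\chi^2$ estimates into a Jeffreys estimate. Let $P^s=(1-s)P+sQ$.

**Lemma 4.** *Suppose $s\mapsto\Phi(P^s)$ is continuous on $[0,1]$, and $\Phi(P^{s'})-\Phi(P^s)\le K\chi(P^{s'}\|P^s)$ for all $s,s'\in(0,1)$. Then $|\Phi(P)-\Phi(Q)|\le K\sqrt{\mathbb D_J(P,Q)}$.*

*Proof.* We have $\chi^2(P^{s'}\|P^s)=(s'-s)^2I(s)$, where

$$I(s)=\mathbb E_P\frac{(v-1)^2}{1-s+sv}$$

is finite and continuous on $(0,1)$. Using the hypothesis in both orders, we see that $\Phi(P^s)$ is locally Lipschitz there, with derivative at most $K\sqrt{I(s)}$ in absolute value. By Tonelli's theorem, $\int_0^1I=\mathbb E_P[(v-1)\ln v]=\mathbb D_J(P,Q)$. Integration and Cauchy–Schwarz finish the proof. ∎

### C.1 Part (b), upper bound

Assume $\sigma_m<\infty$, and let $\theta=F(1)$. By (7),

$$\Omega(P,Q)=\mathbb E_P\big[m'(\xi)\mathbf 1_{\{\xi\le\theta\}}(1-v)\big].$$

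The factor $1-v$ has mean zero. The factor $m'(\xi)\mathbf 1_{\{\xi\le\theta\}}$ has variance $\int_0^\theta m'^2-m(\theta)^2$. Hence $\Omega(P,Q)\le\sigma_m\chi(Q\|P)$.

This estimate applies to any two beliefs on the segment from $P$ to $Q$. Lemmas 1 and 4 then show that every convex $r$ with modulus $m$ satisfies

$$|r(P)-r(Q)|\le\sigma_m\sqrt{\mathbb D_J(P,Q)}. \tag{8}$$

Taking $r=r^*$ gives

$$\bar\Omega\le\sqrt2\,\sigma_m\,\epsilon. \tag{9}$$

Now fix $\eta\in(0,1)$. By (5),

$$\mathbb E_P\big[\mathbf 1_{\{\tau\ge1-\eta\}}\mathbb D_J(P_z,Q_z)\big]\le\frac{2\epsilon^2}{1-\eta},\qquad p_P(\tau<1-\eta)\le\frac{2\epsilon^2}{\eta^2}.$$

The second estimate uses $(\tau-1)\ln\tau\ge(1-\tau)^2$ for $\tau\le1$. On $\{\tau\ge1-\eta\}$, apply (8) to the pair $P_z,Q_z$. Elsewhere, bound the reward difference by $m(1)$. This gives

$$\psi^{\rm cvx}(\epsilon)\le\frac{\sqrt2\,\sigma_m\epsilon}{\sqrt{1-\eta}}+\frac{2m(1)\epsilon^2}{\eta^2}.$$

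Divide by $\epsilon$, let $\epsilon\to0$, and then let $\eta\to0$.

### C.2 Part (b), lower bound

Let $P$ be uniform on $(0,1)$. Fix $\theta\in(0,1]$ and $M<\infty$, and let $f=\min\{m',M\}\mathbf 1_{(0,\theta]}$. We may assume $\operatorname{Var}f>0$. For small $a>0$, define $Q$ by $v=1-a(f-\mathbb E_Pf)$.

This $v$ is nondecreasing, so (7) holds with $\xi(x)=x$. Therefore

$$\Omega(P,Q)\ge\mathbb E_P[f\,(1-v)]=a\operatorname{Var}f .$$

Since $f$ is bounded, $\mathbb D_J(P,Q)=(1+o(1))\,a^2\operatorname{Var}f$ as $a\to0$. Choose $a$ so that $\mathbb D_J(P,Q)=2\epsilon^2$. Theorem 2 gives $\liminf\psi^{\rm cvx}(\epsilon)/\epsilon\ge\sqrt{2\operatorname{Var}f}$. Letting $M\to\infty$ and taking the supremum over $\theta$ proves (b), including the case $\sigma_m=\infty$.

### C.3 Part (a), upper bounds

By (1), $2m(1)\delta\le\lambda2^{\alpha+1/2}\epsilon$. By Theorem 2 and symmetry, the stated inequality follows once we show that $\Omega(P,Q)\le\lambda B_\alpha(\epsilon)$.

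*The case $\alpha>1/2$.* Here

$$\int_0^\theta m'^2-m(\theta)^2=\lambda^24^\alpha\Big(\frac{\alpha^2}{2\alpha-1}\theta^{2\alpha-1}-\theta^{2\alpha}\Big).$$

The maximum is at $\theta=\alpha/2$, so $\sigma_m=\lambda\alpha^\alpha/\sqrt{2\alpha-1}$. Now (9) gives the inequality, and part (b) gives $\psi^{\rm cvx}\sim\lambda B_\alpha$.

For the remaining cases, note that $h$ is decreasing on $(0,1]$ and that

$$h(t)\ge2(1-t),\qquad h(t)=2(1-t)+O((1-t)^2)\ \text{ as }t\to1,\qquad\int_y^1h(t)\,dt=(y-1)\ln y .$$

The first inequality shows that $c_\alpha<\infty$ for $\alpha<1/2$. The last identity and (1) give

$$\int_0^1F(t)h(t)\,dt=\mathbb E_P\big[(v-1)\ln v\;\mathbf 1_{\{v<1\}}\big]\le2\epsilon^2. \tag{10}$$

*The case $\alpha<1/2$.* By Hölder's inequality,

$$\Omega(P,Q)=\lambda2^\alpha\int_0^1(Fh)^\alpha h^{-\alpha}\le\lambda2^\alpha(2\epsilon^2)^\alpha c_\alpha=\lambda B_\alpha(\epsilon).$$

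*The case $\alpha=1/2$.* Split the integral at $1-\epsilon$ and use Cauchy–Schwarz:

$$\int_0^1\sqrt F\le\epsilon+\Big(2\epsilon^2\int_0^{1-\epsilon}\frac{dt}{2(1-t)}\Big)^{1/2}=\epsilon\big(1+\sqrt{\ln(1/\epsilon)}\big).$$

Multiplying by $\sqrt2\lambda$ gives the claim.

For $\alpha\le1/2$ we have $\epsilon=o(B_\alpha(\epsilon))$. Thus $\psi^{\rm cvx}\le(1+o(1))\lambda B_\alpha$.

### C.4 Part (a), lower bounds for $\alpha\le1/2$

Fix $\gamma\in(0,1)$. For $\eta>0$, let

$$h_\eta=\max\{h,\eta\},\qquad H_\eta=\int_0^1h_\eta^{-\alpha/(1-\alpha)},\qquad F(t)=\frac{2\gamma\epsilon^2}{H_\eta}\,h_\eta(t)^{-1/(1-\alpha)}\quad(0<t\le1).$$

This $F$ is continuous and nondecreasing, with $F(0+)=0$. Put $\delta=\int_0^1F$, and suppose for now that $F(1)\le1/2$.

Let $P$ be the law on $(0,\infty)$ that has distribution function $F$ on $(0,1]$ and places its remaining mass at $1+\delta/(1-F(1))$. Its mean is one, so $v(x)=x$ defines a probability measure $Q$. The identity in (10) and the inequality $\ln v\le v-1$ give

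$$\mathbb D_J(P,Q)\le\int_0^1Fh_\eta+\frac{\delta^2}{1-F(1)}\le2\gamma\epsilon^2+2\delta^2 .$$

Moreover,

$$\Omega(P,Q)=\lambda\,\gamma^\alpha(2\epsilon)^{2\alpha}H_\eta^{1-\alpha}. \tag{11}$$

If $F(1)\to0$ and $\delta=o(\epsilon)$, the construction satisfies Assumption 2 for all small $\epsilon$. By Theorem 2, (11) is then a lower bound on $\psi^{\rm cvx}(\epsilon)$.

*The case $\alpha<1/2$.* Keep $\eta$ fixed. Then $F(1)$ and $\delta$ are $O(\epsilon^2)$, as required. After taking $\epsilon\to0$, let $\eta\to0$, so that $H_\eta^{1-\alpha}\to c_\alpha$. Finally let $\gamma\to1$.

*The case $\alpha=1/2$.* Take $\eta=\epsilon$. The expansion of $h$ gives $H_\epsilon=\frac12\ln(1/\epsilon)+O(1)$. Thus $F(1)\le2/H_\epsilon\to0$. The bound $h(t)\ge2(1-t)$ gives $\int_0^1h_\epsilon^{-2}\le1/\epsilon$, so $\delta\le2\epsilon/H_\epsilon=o(\epsilon)$. By (11), $\Omega(P,Q)\sim\lambda\epsilon\sqrt{2\gamma\ln(1/\epsilon)}$. Let $\gamma\to1$. ∎

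## Appendix D: Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** The roots have the same affine support. After an affine change of coordinates on it, $P=\mathcal N(0,I)$ and $Q$ has independent coordinates, with means $\mu_j$ and variances $1/(1+a_j)$. Put $d_j=(1+a_j)\mu_j$. Then

$$-\ln v=\mathbb D_{KL}(P\|Q)+\sum_j\Big[\frac{a_j}2(y_j^2-1)-d_jy_j\Big],$$

where the coordinates $y_j$ are independent standard normals under $P$. The Gaussian formula for relative entropy gives

$$4\epsilon^2\ge\sum_j\Big[\frac{a_j^2}{1+a_j}+(2+a_j)\mu_j^2\Big]\ge\sum_j\frac{a_j^2+d_j^2}{1+a_j}.$$

As $4\epsilon^2<1/2$, every $a_j$ is less than one. Hence $\sum_j(a_j^2+d_j^2)\le8\epsilon^2$, and so $|sa_j|\le1/2$. Gaussian integration now yields

$$\ln\mathbb E_Pv^{-s}=s\,\mathbb D_{KL}(P\|Q)+\frac12\sum_j\Big[-\ln(1-sa_j)-sa_j+\frac{s^2d_j^2}{1-sa_j}\Big]\le(2s+8s^2)\epsilon^2 .$$

We used $-\ln(1-y)-y\le y^2$ for $|y|\le1/2$. The right side is at most $\epsilon/3+2/9\le1/3$. ∎

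**Proof of Theorem 4.** Suppose first that $\epsilon\le1/3$. Lemma 3 and Markov's inequality give $F(t)\le e^{1/3}t^{1/(6\epsilon)}$. By concavity of $m$,

$$\Omega(P,Q)\le e^{1/3}\int_0^1m\big(t^{1/(6\epsilon)}\big)\,dt=6e^{1/3}\epsilon\int_0^1m(s)\,s^{6\epsilon-1}\,ds\le6e^{1/3}\mathcal I_m\,\epsilon .$$

For $\epsilon>1/3$ the same bound holds, because $\Omega(P,Q)\le m(1)\le\mathcal I_m$. By symmetry it holds for $\bar\Omega$. Theorem 2 and (1) give the upper bound, since $6e^{1/3}+\sqrt2<10$.

For the converse, take $P=\mathcal N(0,I_2)$ and $Q=\mathcal N(0,I_2/(1+a))$ with $a=\sqrt2\epsilon$. Then $\mathbb D_{\sqrt J}^2=a^2/(2(1+a))\le\epsilon^2$. Also $v=(1+a)\xi^a$, where $\xi=e^{-\|x\|^2/2}$ is uniform under $P$. Substituting $t=(1+a)s^a$ and using $(1+a)^{-1/a}\ge1/e$, we get

$$\Omega(P,Q)\ge a\int_0^{1/e}m(s)\,s^{a-1}\,ds .$$

The function $m(s)/s$ is nonincreasing. Theorem 2 and Fatou's lemma therefore give

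$$\liminf_{\epsilon\to0}\frac{\psi^{\rm G}(\epsilon)}\epsilon\ge\sqrt2\int_0^{1/e}\frac{m(s)}s\,ds\ge\frac{\sqrt2}{e}\,\mathcal I_m\ge\frac{\mathcal I_m}2.\qquad∎$$

## Appendix E: Proof of Theorem 5

Fix a step $i$, and write $x=x_i$ and $c=c_i$. Let $\hat x_A$ and $\Sigma_A$ be the posterior mean and covariance of $x$ from the root $A$. Both are functions of $z$.

### E.1 The information term

Rescaling the pose shifts this term by the same constant in both trees, so we may take $\rho=1$. Put $Y_A=\frac1n\ln\det\Sigma_A$. The information term equals a constant minus $\beta nY_A/2$. By symmetry, it suffices to prove

$$\mathbb E_PY_P-\mathbb E_QY_Q\le(26+18\ln\kappa)\,\epsilon. \tag{12}$$

For $A\in\{P,Q\}$, the arithmetic–geometric mean inequality and the hypotheses give

$$\mathbb E_Ae^{Y_A}\le1,\qquad\mathbb E_Ae^{-Y_A}\le\kappa. \tag{13}$$

Thus $\mathbb E_AY_A\in[-\ln\kappa,0]$, which proves (12) when $\epsilon>1/18$. From now on, let $\epsilon\le1/18$.

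*Changing the measurement law.* Lemma 3 with $s=1$ gives

$$\chi^2(P\|Q)=\mathbb E_Pv^{-1}-1\le e^{10\epsilon^2}-1\le11\epsilon^2 .$$

Let $W=Y_Q+\frac12\ln\kappa$. By (13), $\mathbb E_Qe^{|W|}\le2\sqrt\kappa$. Under $Q$, the event $|W|>\ln(2\sqrt\kappa)+y$ therefore has probability at most $e^{-y}$. It follows that $(\mathbb E_QW^2)^{1/2}\le\ln(2\sqrt\kappa)+\sqrt2$. By Cauchy–Schwarz, $Y_Q$ is integrable under $P$, and

$$|\mathbb E_PY_Q-\mathbb E_QY_Q|\le\sqrt{11}\,\epsilon\,\big(\ln(2\sqrt\kappa)+\sqrt2\big)\le(7+2\ln\kappa)\,\epsilon. \tag{14}$$

*Changing the posterior.* Let

$$M=\tfrac1n(x-\hat x_Q)^{\mathsf T}\Sigma_Q^{-1}(x-\hat x_Q).$$

Then $\mathbb E_Q[M\mid z]=1$, while

$$\mathbb E_P[M\mid z]\ge\tfrac1n\operatorname{tr}(\Sigma_Q^{-1}\Sigma_P)\ge e^{Y_P-Y_Q}.$$

By Jensen's inequality, $\mathbb E_P(Y_P-Y_Q)\le\ln\mathbb E_PM$.

Put $\gamma=6\epsilon\le1/3$. We apply the conditional Hölder inequality to $M^{1-\gamma}M^{2\gamma}$, and use $M\le\operatorname{tr}(\Sigma_Q^{-1})\|x-\hat x_Q\|^2$. This gives

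$$\mathbb E_Q[M^{1+\gamma}\mid z]\le\mathbb E_Q[M^2\mid z]^\gamma\le(\operatorname{tr}\Sigma_Q^{-1})^{2\gamma}\;\mathbb E_Q\big[\|x-\hat x_Q\|^4\mid z\big]^\gamma .$$

Conditional expectation contracts $L^4$, so $\mathbb E_Q\|x-\hat x_Q\|^4\le16$. Since $2\gamma+\gamma\le1$, Hölder's inequality yields $\mathbb E_QM^{1+\gamma}\le(4\kappa)^{2\gamma}$. One more application of it, together with Lemma 3 at $s=1/\gamma$, gives

$$\mathbb E_PM=\mathbb E_Q[v^{-1}M]\le\big(\mathbb E_Pv^{-1/\gamma}\big)^{\frac\gamma{1+\gamma}}\big(\mathbb E_QM^{1+\gamma}\big)^{\frac1{1+\gamma}}\le e^{\gamma/3}(4\kappa)^{2\gamma}.$$

Consequently,

$$\mathbb E_P(Y_P-Y_Q)\le(19+12\ln\kappa)\,\epsilon. \tag{15}$$

Adding (14) and (15) proves (12). Summed over the horizon, the information terms contribute at most $\beta Nn(13+9\ln\kappa)\epsilon$.

### E.2 The distance term

We return to the original scale and let $\Phi(A)=\mathbb E_A\,g(\hat x_A)$. Take $A=P^s$ with $0<s<1$, and $B=P^{s'}$ with $0\le s'\le1$. Let $w=dB/dA$, which is bounded, and let $\bar w=\mathbb E_A[w\mid z]$. By Bayes' rule,

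$$\bar w\,(\hat x_B-\hat x_A)=\mathbb E_A\big[(w-\bar w)(x-\hat x_A)\mid z\big].$$

We also have

$$\Phi(B)-\Phi(A)=\mathbb E_A\big[\bar w\,(g(\hat x_B)-g(\hat x_A))\big]+\mathbb E_A\big[(\bar w-1)(g(\hat x_A)-g(c))\big].$$

Let $\|\cdot\|_A$ be the $L^2$ norm under $\mathbb E_A$. Since $g$ is 1-Lipschitz,

$$\begin{aligned}|\Phi(B)-\Phi(A)|&\le\|w-\bar w\|_A\,\|x-\hat x_A\|_A+\|\bar w-1\|_A\,\|\hat x_A-c\|_A\\&\le\|w-1\|_A\,\|x-c\|_A\\&\le\rho\,\chi(B\|A).\end{aligned}$$

The second line uses Cauchy–Schwarz and the orthogonality of conditional expectation. The third holds because $A$ is a mixture of $P$ and $Q$.

This estimate also shows that $\Phi(P^s)$ is continuous at the endpoints, because $\chi^2(P\|P^s)\le s/(1-s)$ and $\chi^2(Q\|P^s)\le(1-s)/s$. Lemma 4 now gives $|\Phi(P)-\Phi(Q)|\le\sqrt2\rho\epsilon$. The argument includes the step $i=k+l$, where $z$ is empty.

The distance terms of the objective telescope to $(1-\beta)(D2G_{k+l}-D2G_{k+L})$. They therefore contribute at most $2\sqrt2(1-\beta)\rho\epsilon$, which completes the proof. ∎
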